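# WEAK CONVERGENCE OF SUCCESSIVE PROJECTIONS WITHOUT COMPACTNESS OR SUBSEQUENCES

Claude

*Autonomous unpublished manuscript*

This note gives an elementary proof of Bregman's theorem [1] that cyclic projections onto finitely many closed convex sets with a common point, in a real Hilbert space, converge weakly to a common point. The proof uses neither weak compactness nor the weak closedness of convex sets, and it extracts no subsequences. Their place is taken by the minimization of one auxiliary function, for which the parallelogram law suffices. The other convergence theorems of [1] follow under their original hypotheses.

Throughout, $H$ is a real Hilbert space and $\rho$ denotes distance. The sets $A_i\subset H$, $i\in I$, are closed and convex, and $R=\bigcap_{i\in I}A_i\ne\varnothing$. Write $P_ix$ for the point of $A_i$ nearest to $x$. Starting from any $x_0\in H$, put

$$x_{n+1}=P_{i_n}x_n .$$

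Rules for selecting the indices $i_n$ are given in sections 1–3. We begin with two lemmas that do not depend on the rule. The first is classical.

**Lemma 1.** *If $x\in H$ and $a\in A_i$, then*

$$\|x-P_ix\|^2+\|P_ix-a\|^2\le\|x-a\|^2. \tag{1}$$

**Proof.** Let $y=P_ix$. For $0<t\le1$ the point $y+t(a-y)$ lies in $A_i$, so

$$0\le\|x-y-t(a-y)\|^2-\|x-y\|^2=2t(x-y,\,y-a)+t^2\|y-a\|^2 .$$

Dividing by $t$ and letting $t\to0$ gives $(x-y,\,y-a)\ge0$, which is (1). ∎

**Corollary.** *The sequence $\{x_n\}$ is bounded, the limit $\varphi(z)=\lim\|x_n-z\|^2$ exists for every $z\in R$, and $\|x_{n+1}-x_n\|\to0$.*

All three assertions follow from the inequality $\|x_{n+1}-x_n\|^2\le\|x_n-z\|^2-\|x_{n+1}-z\|^2$, which holds for $z\in R$ by (1).

**Lemma 2.** *If $\rho(x_n,A_i)\to0$ for each $i\in I$, then $x_n$ converges weakly to a point of $R$.*

**Proof.** For each $w\in H$ define a function on $H$ by

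$$F_w(z)=\limsup_{n\to\infty}\bigl(\|x_n-z\|^2-\|x_n-w\|^2\bigr).$$

a) *$F_w$ has exactly one minimum point $z_w$.* Since $\{x_n\}$ is bounded, $F_w$ is finite, bounded below, and Lipschitz on bounded sets. The parallelogram law gives

$$F_w\Bigl(\frac{y+z}2\Bigr)+\frac14\|y-z\|^2\le\frac12F_w(y)+\frac12F_w(z).$$

The first term is at least $\inf F_w$. Hence a minimizing sequence is Cauchy, its limit is a minimum point, and any two minimum points coincide.

b) *$z_w\in R$.* By (1), the point $P_ix_n\in A_i$ is no farther from $P_iz$ than from $z$. The triangle inequality then gives

$$\|x_n-P_iz\|\le\|x_n-z\|+2\rho(x_n,A_i).$$

The last term tends to zero, so $F_w(P_iz)\le F_w(z)$ for every $z$. By uniqueness, $z_w=P_iz_w\in A_i$ for every $i$.

c) *$z_w$ does not depend on $w$.* For $z\in R$ we have

$$F_w(z)=\varphi(z)-\liminf\|x_n-w\|^2 .$$

Thus, by a) and b), $z_w$ is the unique minimum point of $\varphi$ on $R$. Call it $x^*$.

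d) *$x_n$ converges weakly to $x^*$.* For every $w$ we now have $F_w(x^*)\le F_w(w)=0$. For $w=x^*+tu$, where $u\in H$ and $t>0$, this reads

$$2t\limsup\,(u,\,x_n-x^*)\le t^2\|u\|^2 .$$

Divide by $t$ and let $t\to0$ to get $\limsup\,(u,x_n-x^*)\le0$. The same holds for $-u$, so $(u,x_n-x^*)\to0$. ∎

**1.** The main case is the cyclic rule, in which $I=\{1,\dots,p\}$ and $i_n\equiv n+1\pmod p$.

**Theorem 1.** *Under the cyclic rule, for every $x_0\in H$, the sequence $x_n$ converges weakly to a point of $R$.*

**Proof.** Each $A_i$ contains one of the points $x_{n+1},\dots,x_{n+p}$. By the Corollary,

$$\rho(x_n,A_i)\le\sum_{k=n}^{n+p-1}\|x_{k+1}-x_k\|\to0,$$

and Lemma 2 applies. ∎

**2.** Now let $I$ have any cardinality. Assume that $\max_i\rho(x_n,A_i)$ is attained at every step, and let $i_n$ be any index attaining it.

**Theorem 2.** *Under this rule, $x_n$ converges weakly to a point of $R$.*

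**Proof.** For every $i$,

$$\rho(x_n,A_i)\le\rho(x_n,A_{i_n})=\|x_{n+1}-x_n\|. \tag{2}$$

The right side tends to zero, and Lemma 2 applies. ∎

**3.** Finally, let $A_i=\{x:(f_i,x)\le a_i\}$, where $f_i\in H$, $a_i$ is real, and $\|f_i\|\le M$ for all $i\in I$. Assume that $\max_i[(f_i,x_n)-a_i]$ is attained at every step, and let $i_n$ be any index attaining it.

**Theorem 3.** *For such half-spaces and under this rule, $x_n$ converges weakly to a point of $R$.*

**Proof.** Since $x_{n+1}\in A_{i_n}$,

$$(f_i,x_n)-a_i\le(f_{i_n},x_n)-a_{i_n}\le(f_{i_n},\,x_n-x_{n+1})\le M\|x_{n+1}-x_n\|.$$

If $f_i\neq0$, it follows that

$$\rho(x_n,A_i)=\frac{\max\{0,\,(f_i,x_n)-a_i\}}{\|f_i\|}\le\frac M{\|f_i\|}\|x_{n+1}-x_n\|. \tag{3}$$

If $f_i=0$, the nonempty set $A_i$ is all of $H$. In both cases $\rho(x_n,A_i)\to0$, and Lemma 2 applies. ∎

**Remark 1.** Weak convergence in Theorem 1 cannot in general be improved to convergence in norm, even for $p=2$, as Hundal showed [2].

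**Remark 2.** The mixed rule of [1, Remark 2] is also covered. There $I=I_1\cup\dots\cup I_p$, the groups are visited cyclically, and within each group the index is selected under the assumptions of section 2 or section 3. Fix $i\in I_j$. By (2) or (3), there is a constant $C_i\ge1$ such that $\rho(x_m,A_i)\le C_i\|x_{m+1}-x_m\|$ whenever step $m$ uses $I_j$. One such $m$ lies among $n,\dots,n+p-1$, so

$$\rho(x_n,A_i)\le C_i\sum_{k=n}^{n+p-1}\|x_{k+1}-x_k\|\to0 .$$

Lemma 2 again gives weak convergence to a point of $R$.

It remains to compare the argument with earlier ones. Lemma 1, its Corollary and the estimates of sections 1–3 are essentially in [1]. The simplification lies in the proof of Lemma 2.

**I. Proofs by weak cluster points.** Bregman's proof and the present standard proof [3] reach the conclusion of Lemma 2 through four facts:

- A bounded sequence has a weakly convergent subsequence.
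- A closed convex set is weakly closed, so all weak cluster points lie in $R$.
- Two weak cluster points in $R$ coincide.
- A bounded sequence with only one weak cluster point converges weakly.

The last two are usually combined under the name of Opial's lemma [4]. For recent accounts of this scheme see [5, 6]. It is short on the page when the first two facts are quoted, but a full proof of them calls for a diagonal or product compactness argument, the Riesz representation theorem, and separation of convex sets. The proof above uses none of the four facts and none of these tools. Apart from the existence of the nearest points that define the iteration, it needs completeness only for the Cauchy sequence in a).

**II. Proofs by asymptotic centers.** These are the closest to ours. Edelstein [7] introduced the asymptotic center, the minimum point of $\limsup\|x_n-z\|$, and used its uniqueness to obtain fixed points. Steps a) and b) apply his idea to $F_w$. Step c) parallels the known fact that all subsequences of $\{x_n\}$ have the same asymptotic center relative to $R$. The identification of the weak limit with that center is also known (see [5, Lemma 3.2 and Fact 3.3]). The inequality $F_w(x^*)\le0$ for all $w$ expresses Lim's $\Delta$-convergence [8], and d) is the usual passage from it to weak convergence in Hilbert space (see [9]). Bačák, Searston and Sims [10] used asymptotic centers for alternating projections in CAT(0) spaces, but they still work with subsequences and cluster points.

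The one ingredient that I have not seen in earlier proofs is the minimization of $F_w$, with $\|x_n-w\|^2$ subtracted *inside* the upper limit. Without this term, the computation in d) yields only $\liminf\,(u,x_n-x^*)\le0$, and one is led to repeat the argument along subsequences. The subtraction leaves the minimum point unchanged and supplies the comparison value $F_w(w)=0$, which gives convergence of the whole sequence at once.
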